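# A sharp tail threshold for parametric rates in small area prediction with a noisy covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the covariate in a Fay–Herriot model is observed with error and has an unknown density, prediction involves deconvolution. We study the best rate that a known distribution of the error $U$ can allow. Random effects and sampling errors are normal, and squared losses are averaged over the noisy covariate and over direct estimates in a compact interval. For every nondegenerate unimodal $U$, the minimax risks from $n$ areas of point predictors, and of prediction limits averaged over levels, are at least of order $n^{-1}\log n$. The same bound holds for conditional coverage if the log density of $U$ is Lipschitz. Hyperbolic secant errors attain these bounds. Yet an arbitrarily small contamination of a normal error distribution can reduce all three risks to order $n^{-1}$. For equal sampling variances $\tau$, slope $\beta_1$ and random effect variance $\sigma_V^2$, we locate the transition. Among errors with $E\exp\{U^2/(2K^2)\}<\infty$, the best rate for predictors and limits is $n^{-1}\log n$ if $\beta_1^2K^2<\sigma_V^2+\tau$, and $n^{-1}$ if $\beta_1^2K^2>\sigma_V^2+\tau$. The upper bounds and the threshold hold for parameters in a small ball, and for bounded covariate densities that have a bounded eighth moment and dominate a multiple of a wide normal density.

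**Keywords:** Deconvolution; empirical Bayes; Fay–Herriot model; minimax lower bound; sub-Gaussian distribution.

## 1 Introduction

The model of Fay and Herriot (1979) improves a direct survey estimate $Y$ of a small area mean $T$ by linking $T$ to a covariate $X$. Often only a noisy version $W=X+U$ is available; see Ybarra and Lohr (2008). Datta et al. (2018) left the density of $X$ unspecified and built prediction intervals from a deconvolution estimator of the distribution of $T$ given $(W,Y)$. For errors of Laplace type they stated a root-$n$ rate when $W\ne0$, and a slower rate when $W=0$.

Shifting $X$ and $W$ by a constant only translates the unknown density and changes the intercept, so the model singles out no value of $W$. We therefore average over $W$ and ask whether any error distribution permits the parametric rate. The question has a design aspect, since an agency that perturbs a covariate to protect confidentiality chooses the distribution of $U$.

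The closest lower bounds that we know concern specific noise distributions. Singh (1979) conjectured that empirical Bayes regret of order $n^{-1}$ is impossible in exponential families. Polyanskiy and Wu (2021) proved this for the normal and Poisson models, and Chen and Wu (2026) found the exact normal rate for compactly supported priors. Also for normal noise, Kim and Sen (2026) give lower bounds for posterior densities and Xie (2026) for conditional coverage. In measurement error regression, Carroll et al. (2009) show that prediction rates depend on how past and future errors compare, and Jiang and Ma (2024) calibrate intervals to a marginal level.

We show that one logarithmic factor is lost for every error distribution satisfying a weak condition, which involves neither smoothness nor the decay of its characteristic function. The bound is attained. We then construct distributions that violate the condition and give the parametric rate. Their rare gross errors can be recognised from the data, and the affected areas act as a validation sample. This mechanism needs sufficiently heavy tails, which leads to the threshold.

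Our lower bound follows the scheme of Polyanskiy and Wu (2021, Section 2.3): perturb a normal prior, linearise the posterior mean and apply Assouad's argument. The new ingredient is a differential inequality, valid for general $U$, which replaces their explicit spectral calculations. Our example adapts the geometrically spaced atoms with Gaussian weights used by Block et al. (2022) for smoothed Wasserstein distances. They also compare a sub-Gaussian constant with a normal variance, but in their problem it is light tails that give the parametric rate.

Section 2 introduces the model, the risks and the estimators, and Section 3 states the results. The lower bound is proved in Section 4, and the remaining proofs are in Appendices A–E.

## 2 Model and estimators

### 2.1 Model and data

We observe $(W_j,Y_j)$ for $1\le j\le n$, where
$$Y_j=T_j+\epsilon_j,\qquad T_j=\beta_0+\beta_1X_j+V_j,\qquad W_j=X_j+U_j.\tag{2.1}$$
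All of the $X_j,U_j,V_j,\epsilon_j$ are independent. The density $f$ of $X_j$ is unknown, while the distribution of $U_j$ is known and nondegenerate. Moreover $V_j\sim \mathrm N(0,\sigma_V^2)$ and $\epsilon_j\sim \mathrm N(0,\tau_j)$, with known $\tau_j\in[\tau_-,\tau_+]\subset(0,\infty)$. This is the model of Datta et al. (2018, Section 3) without error-free covariates.

Put $\theta=(\beta_0,\beta_1,\sigma_V^2)$. The variable $Z=(Y-\beta_0)/\beta_1$ is a second measurement of $X$, with normal error of variance
$$v(\theta,\tau)=(\sigma_V^2+\tau)/\beta_1^2 .$$
Fix $\theta^0$ with $\beta_1\neq0$ and $\sigma_V^2>0$. Let $\Theta$ be the closed ball of radius $\eta$ about $\theta^0$, with $\eta$ so small that both properties hold on $\Theta$. Write $v_\pm=v(\theta^0,\tau_\pm)$.

Throughout, $\varphi(\cdot\,;a)$ is the $\mathrm N(0,a)$ density and $\phi_g(\xi)=\int e^{i\xi x}g(x)\,dx$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between lines.

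For $s>0$ and a fixed, arbitrary integer $\ell\ge0$, define two classes of probability densities:
$$\mathcal N=\Big\{\varphi(\cdot\,;s^2)(1+h):\ \max_{0\le r\le\ell}\|h^{(r)}\|_\infty\le\tfrac12\Big\},$$
$$\mathcal F=\Big\{f:\ B^{-1}e^{-x^2/(2s^2)}\le f(x)\le B,\ \int x^8f(x)\,dx\le B\Big\}.$$
Here $B$ is any constant large enough that $\mathcal N\subset\mathcal F$.

### 2.2 Prediction intervals and their risks

Let $(T,W,Y)$ belong to a new, independent area, whose known sampling variance $\tau$ is drawn uniformly from $\tau_1,\dots,\tau_n$. Conditioning on $(W,Y)$ always includes $\tau$. Let $F=F_{\theta,f}$ be the conditional distribution function of $T$, and $t_\alpha$ its $\alpha$-quantile. For a predictor $\hat T$ and prediction limits $\hat t_\alpha$, put
$$L_1=|\hat T-E(T\mid W,Y)|,\qquad L_2=\int_0^1|\hat t_\alpha-t_\alpha|\,d\alpha,\qquad L_3=\sup_{0<\alpha<1}|F(\hat t_\alpha)-\alpha|.$$
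Thus $E(L_1^2)$ is the excess mean squared prediction error, and $L_3$ is the largest coverage error of $(-\infty,\hat t_\alpha]$ given all the observations.

Fix a compact interval $\mathcal Y$ of positive length and define
$$\mathcal R_{n,k}=\inf\ \sup_{\theta\in\Theta,\,f\in\mathcal F}E\{L_k^2\,I(Y\in\mathcal Y)\},\qquad k=1,2,3,$$
where the infimum is over all procedures, possibly randomised. The restriction to $\mathcal Y$ excludes logarithmic factors that come merely from outlying areas. Let $\mathcal R^0_{n,k}\le\mathcal R_{n,k}$ be the same quantity with $\theta=\theta^0$ known and $f\in\mathcal N$.

### 2.3 Estimators

From the first half of the sample, compute the moment estimator of $\theta$ based on
$$\beta_1=\frac{\operatorname{cov}(W,Y)}{\operatorname{var}W-\operatorname{var}U},\qquad \beta_0=EY-\beta_1EW,\qquad \sigma_V^2=\operatorname{var}Y-\tau-\beta_1\operatorname{cov}(W,Y).$$
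Let $\hat\theta$ be its projection onto $\Theta$, or $\theta^0$ if it is undefined.

Appendices C and D specify an integrable weight $\Lambda\ge0$ and a pilot estimator $\tilde\phi$ of $\phi_f$ with $|\tilde\phi|\le1$. Write $\|\phi\|_\Lambda^2=\int|\phi|^2\Lambda$, and fix a sequence in $\mathcal F$ whose Fourier transforms are dense, for this norm, among those of $\mathcal F$. Let $\hat f$ be its first member that minimises $\|\phi_{\hat f}-\tilde\phi\|_\Lambda$ to within $1/n$. We take $\hat T$ and $\hat t_\alpha$ to be the mean and quantiles of $F_{\hat\theta,\hat f}$. This procedure serves to establish rates, and we make no claim about its performance in small samples.

## 3 Theoretical properties

### 3.1 Conditions

Put $\nu_\pm=(v_\pm^{-1}+s^{-2})^{-1}$, which tends to $v_\pm$ as $s\to\infty$. Let $N\sim\mathrm N(0,\nu)$ be independent of $U$, and let $R=N+U$. The lower bound requires that, for $\nu=\nu_-$,
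$$\inf_{r}E(N^2\mid R=r)=\inf_r\frac{E\{(r-U)^2\varphi(r-U;\nu)\}}{E\varphi(r-U;\nu)}>0 .\tag{3.1}$$
In words, no residual $R=r$ allows us to conclude that $U$ is almost exactly $r$.

**Proposition 1.** *Let $U$ be nondegenerate. Then (3.1) holds for every $s$ if $U$ is unimodal, is bounded, or has a density with Lipschitz logarithm. It also holds if $E\exp\{U^2/(2K^2)\}<\infty$ for some $K^2<\nu_-$.*

### 3.2 Lower bounds

**Theorem 1.** *(i) Under (3.1), $\mathcal R^0_{n,k}\ge c\,n^{-1}\log n$ for $k=1,2$ and all large $n$. (ii) If $U$ has a density with Lipschitz logarithm, the same holds for $k=3$.*

The constant may depend on the distribution of $U$. Part (ii) covers logistic and Student errors, as well as the convolutions of Laplace distributions considered by Datta et al. (2018). For none of them does any method have root-$n$ conditional coverage error in mean square.

### 3.3 Upper bounds

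The next result shows that the order in Theorem 1 cannot be raised.

**Theorem 2.** *Let $0<K\le\infty$ and $f_U(u)\propto\exp\{-u^2/(2K^2)\}\operatorname{sech}u$. For all sufficiently large $s$ and sufficiently small $\eta$, we have $\mathcal R_{n,k}=O(n^{-1}\log n)$ for $k=1,2,3$.*

For $K=\infty$, Theorems 1 and 2 give the exact order of all three risks.

To remove the logarithm we must violate (3.1). Given $\sigma,k_0>0$, $\varrho\ge2$ and $u_*\ge1$, define for $m\in\mathbb Z$
$$u_m=\operatorname{sgn}(m)\,u_*\varrho^{|m|},\qquad\delta_m=\sigma\varrho^{-4|m|},\qquad p_m=p_0\exp\{-u_m^2/(2k_0)\},$$
where $u_0=0$ and $\sum p_m=1$. Set
$$f_U(u)=\sum_{m\in\mathbb Z}p_m\,\varphi(u-u_m;\delta_m^2).\tag{3.2}$$
Let $\mathcal U_K$ be the class of symmetric densities with $E\exp\{U^2/(2K^2)\}<\infty$.

**Theorem 3.** *Let $\sigma>0$, $K^2>v_++\sigma^2$ and $\varepsilon_0>0$. There are $k_0,\varrho,u_*$ such that (3.2) belongs to $\mathcal U_K$, is within total variation distance $\varepsilon_0$ of $\mathrm N(0,\sigma^2)$, and has the following properties for all sufficiently large $s$ and sufficiently small $\eta$.*

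*(i) $\mathcal R_{n,k}=O(n^{-1})$ for $k=1,2,3$.*

*(ii) For the procedure of Section 2.3, the supremum of $L_1+L_2+L_3$ over $(w,y)\in\mathcal W\times\mathcal Y$ is $O_p(n^{-1/2})$ for every compact $\mathcal W$, uniformly over $\Theta\times\mathcal F$.*

Part (ii) includes $w=0$ and needs no smoothness of $f$.

To see why the construction works, suppose that $W_j-Z_j$ is close to a large $u_m$. Component $m$ explains this with probability about $\exp\{-u_m^2/(2k_0)\}$, and the central component with probability about $\exp[-u_m^2/\{2(v+\sigma^2)\}]$. If $k_0>v+\sigma^2$ the first explanation dominates, and $W_j-u_m$ measures $X_j$ to within about $\delta_m$. Each component then supplies the fine detail of $f$ needed for prediction in the preceding ones.

### 3.4 The threshold

**Theorem 4.** *Let all $\tau_j$ equal $\tau$, put $v=v(\theta^0,\tau)$, and fix a finite $K>0$ with $K^2\ne v$. For all sufficiently large $s$, all sufficiently small $\eta$ and $k=1,2$:*

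*(i) If $K^2<v$, then $\liminf n\mathcal R_{n,k}/\log n>0$ for every $f_U\in\mathcal U_K$, and $\mathcal R_{n,k}=O(n^{-1}\log n)$ for some $f_U\in\mathcal U_K$.*

*(ii) If $K^2>v$, then $\liminf n\mathcal R_{n,k}>0$ for every $f_U\in\mathcal U_K$, and $\mathcal R_{n,k}=O(n^{-1})$ for some $f_U\in\mathcal U_K$.*

We do not treat $K^2=v$, and we have not proved the lower bound in (i) for the coverage loss. Our lower bounds concern averages over $W$ and make no assertion at a single $w$ or a single level $\alpha$.

## 4 Technical arguments

### 4.1 A differential inequality

For $N$ and $R$ as in Section 3.1, put
$$\rho(\xi,r)=|E(e^{i\xi N}\mid R=r)|^2,\qquad\gamma(\xi,r)=\operatorname{cov}(e^{i\xi N},N\mid R=r),$$
$$A_\nu(\xi)=E\rho(\xi,R),\qquad D_\nu(\xi)=E|\gamma(\xi,R)|^2 .$$
We shall see that $A_\nu$ measures how much a perturbation of $f$ at frequency $\xi$ changes the data, and $D_\nu$ how much it changes the best predictor. By Jensen's inequality, $e^{-\nu\xi^2}\le A_\nu\le1$.

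**Lemma 1.** *Under (3.1) there are $c_1,C_1>0$ such that, for all $\nu\in[\nu_-,\nu_+]$ and all $\xi$,*
$$|A_\nu'|\le2(A_\nu D_\nu)^{1/2},\qquad A_\nu''+c_1A_\nu\le C_1D_\nu.\tag{4.1}$$

*Proof.* We drop the subscript $\nu$. Let $\mu(r)$ and $\varsigma(r)$ be the mean and variance of $N$ given $R=r$. The ratio in (3.1) is nondecreasing in $\nu$, since its derivative in $1/\nu$ is minus half a variance. Hence $\mu^2+\varsigma\ge2a^2$ for some $a>0$ that is free of $r$ and $\nu$.

Given $R=r$, the law of $U$ is proportional to $e^{ru/\nu-u^2/(2\nu)}\,dF_U(u)$. Let $U_1,U_2$ be independent draws from it, with centred versions $\bar U_1,\bar U_2$, and put $\mathcal E=e^{i\xi(U_1-U_2)}$. Then $\rho=E\mathcal E$ and $|\gamma|^2=E(\bar U_1\bar U_2\mathcal E)$. Differentiation gives $\nu\mu'=\nu-\varsigma$ and
$$\nu\rho_r=E\{(\bar U_1+\bar U_2)\mathcal E\},\qquad\rho_\xi=iE\{(\bar U_1-\bar U_2)\mathcal E\},$$
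$$\nu^2\rho_{rr}=E[\{(\bar U_1+\bar U_2)^2-2\varsigma\}\mathcal E],\qquad\rho_{\xi\xi}=-E\{(\bar U_1-\bar U_2)^2\mathcal E\}.$$
Therefore
$$\max(|\nu\rho_r|,|\rho_\xi|)\le2|\gamma|\rho^{1/2},\qquad\nu^2\rho_{rr}+\rho_{\xi\xi}+2\varsigma\rho=4|\gamma|^2.\tag{4.2}$$
Both $|\gamma|^2$ and the second derivatives are bounded by multiples of $\varsigma$, and $E(\mu^2+\varsigma)=\nu$. So $D$ is continuous and $A$ can be differentiated twice under the expectation. The first inequality in (4.1) follows.

The density $p$ of $R$ satisfies $\nu p'=-\mu p$. Hence
$$E(\mu g)=\nu Eg'\tag{4.3}$$
for continuously differentiable $g$ such that $g$, $g'$ and $\mu g$ are integrable. The bounds just given verify this for the three choices below. Put $S=E(\varsigma\rho)$ and $M=E(\mu^2\rho)$.

First, $g=\mu\rho$ gives $M\le\nu A+2(MD)^{1/2}$, so $M\le2\nu A+4D$. Second, $g=\nu\rho_r$ and the identity in (4.2) give
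$$A''+2S=4D-E(\mu\nu\rho_r)\le4D+2\{(2\nu A+4D)D\}^{1/2}.\tag{4.4}$$
Third, take $g=b(\mu)\rho$, where $b$ is smooth and odd, $0\le b'\le2/a$, and $b=1$ on $[a,\infty)$. With $A_0=E\{\rho I(|\mu|\le a)\}$, (4.3) gives
$$a(A-A_0)\le E\{\mu b(\mu)\rho\}\le(2\nu/a)A_0+2(AD)^{1/2}.$$
Where $|\mu|\le a$ we have $\varsigma\ge a^2$, so $A_0\le S/a^2$. It follows that $A\le C_0(S+D)$ for a constant $C_0$. The right side of (4.4) is at most $A/C_0+CD$, and $2S\ge2A/C_0-2D$. This proves the second inequality with $c_1=1/C_0$. ∎

### 4.2 Proof of part (i) of Theorem 1

*Step 1: The normal submodel.* A subscript 0 on expectations refers to $f_0=\varphi(\cdot\,;s^2)$. Given $\tau$, put $v=v(\theta^0,\tau)$, $\lambda=s^2/(s^2+v)$ and $\nu=\lambda v\in[\nu_-,\nu_+]$. Under $f_0$ we have $X=\lambda Z+N$, where $N\sim\mathrm N(0,\nu)$ is independent of $(Z,U)$. Thus $R=W-\lambda Z=N+U$ is independent of $Z$, and
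$$E_0|E_0(e^{i\xi X}\mid W,Y)|^2=A_\nu(\xi),\qquad\operatorname{cov}_0(e^{i\xi X},X\mid W,Y)=e^{i\xi\lambda Z}\gamma(\xi,R).\tag{4.5}$$
From now on $A$ and $D$ denote the averages of $A_\nu$ and $D_\nu$ over $\tau_1,\dots,\tau_n$. They also satisfy (4.1), by linearity and the Cauchy–Schwarz inequality.

*Step 2: Choice of frequencies.* Let $J\ge1$ be a constant, to be fixed in Step 4. Let $\Xi$ be the first positive point at which $\xi-\log A(\xi)=\frac12\log n$. Then $\Xi\le\frac12\log n$ and $A\ge n^{-1/2}$ on $[0,\Xi]$. Also $\Xi\to\infty$, because $-\log A(\xi)\le\nu_+\xi^2$.

Divide $[0,\Xi]$ into consecutive blocks of equal length in $[J,2J]$. Let $\xi_k$ maximise $D/A$ on block $k$, with maximum $\kappa_k$. On this block, (4.1) gives
$$|(\log A)'|\le2\kappa_k^{1/2},\qquad(\log A)''\le A''/A\le C_1\kappa_k-c_1 .$$
Integrating the second inequality and using the first at the endpoints, we get $c_1\le C_1\kappa_k+4\kappa_k^{1/2}$. Hence $\kappa_k\ge c$.

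The increment of $\xi-\log A$ over block $k$ is therefore at most $2J(1+2\kappa_k^{1/2})\le C\kappa_k$. The increments sum to $\frac12\log n$, and the first is at most $2J+4\nu_+J^2$. So, taking $\mathcal K$ to be either the even or the odd indices $k\ge2$, we have
$$\sum_{k\in\mathcal K}\kappa_k\ge c\log n.\tag{4.6}$$
The numbers $\pm\xi_k$, for $k\in\mathcal K$, are at least $J$ apart.

*Step 3: The hypotheses.* For $\omega\in\{0,1\}^{\mathcal K}$ and a constant $0<\varepsilon\le1$, define
$$a_k=\varepsilon\{nA(\xi_k)\}^{-1/2},\qquad h_\omega(x)=\sum_k\omega_ka_k\cos(\xi_kx),\qquad f_\omega=\frac{f_0(1+h_\omega)}{1+E_0h_\omega(X)}.$$
Since $\|h_\omega^{(r)}\|_\infty\le n^{-1/4}(\log n)^{r+1}\to0$, all $f_\omega$ lie in $\mathcal N$ for large $n$.

The likelihood ratio of one area with respect to $f_0$ is $\{1+E_0(h_\omega\mid W,Y)\}/(1+E_0h_\omega)$, which lies in $[\frac12,2]$. Changing $\omega_k$ changes it by at most
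$$Ca_k\{|E_0(e^{i\xi_kX}\mid W,Y)|+|E_0e^{i\xi_kX}|\}.$$
By (4.5), the $\chi^2$ divergence for that area is at most $Ca_k^2A_\nu(\xi_k)$. The Kullback–Leibler divergence for the whole sample is thus at most $Cna_k^2A(\xi_k)=C\varepsilon^2$. By Pinsker's inequality we can fix $\varepsilon$ so that the total variation distance is at most $\frac12$. For uniformly distributed $\omega$, every estimator $\hat\omega$ then has $P(\hat\omega_k\ne\omega_k)\ge\frac14$ for each $k$.

*Step 4: Separation.* Let $\chi$ be a smooth probability density supported in $\{z:\beta_0+\beta_1z\in\mathcal Y\}$. Regard a function $G$ of the new area's observations as a function of $(\tau,R,Z)$, and put $\|G\|^2=E_0\int G(\tau,R,z)^2\chi(z)\,dz$. The density of $Z$ is bounded below on the support of $\chi$, so $E_\omega\{G^2I(Y\in\mathcal Y)\}\ge c\|G\|^2$.

Since $\phi_\chi(t)=O(t^{-2})$ and $\lambda\ge c$, we can fix $J$ so that $\sum_{\xi'\ne\xi}|\phi_\chi\{\lambda(\xi-\xi')\}|\le\frac12$ for each member $\xi$ of any $J$-separated set. Let $G_\omega=\operatorname{cov}_0\{h_\omega(X),X\mid W,Y\}$. By (4.5),
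$$G_\omega-G_{\omega'}=\tfrac12\sum_k\sum_\pm(\omega_k-\omega_k')a_ke^{\pm i\xi_k\lambda Z}\gamma(\pm\xi_k,R).$$
When the square is integrated against $\chi$, the cross terms contribute at most half as much as the diagonal terms. Hence
$$\|G_\omega-G_{\omega'}\|^2\ge\frac{\varepsilon^2}{4n}\sum_k\kappa_kI(\omega_k\ne\omega_k'),\qquad\|G_\omega\|^2\le\Sigma:=\frac{\varepsilon^2}{n}\sum_k\kappa_k.\tag{4.7}$$

*Step 5: Completion.* Put $m_\omega=E_\omega(X\mid W,Y)$. We have
$$E_\omega(T\mid W,Y)=\frac{\sigma_V^2Y+\tau(\beta_0+\beta_1m_\omega)}{\sigma_V^2+\tau},$$
so any predictor defines an estimator $\hat m$ with $L_1\ge c|\hat m-m_\omega|$. Bayes' formula gives $m_\omega-m_0=G_\omega/\{1+E_0(h_\omega\mid W,Y)\}$. Hence $\|m_\omega-m_0-G_\omega\|^2=o(\Sigma)$, uniformly in $\omega$.

Let $\hat\omega$ minimise $\|\hat m-m_0-G_{\omega'}\|$ over $\omega'$. Then $\|G_{\hat\omega}-G_\omega\|^2\le8\|\hat m-m_\omega\|^2+o(\Sigma)$. By Step 3 and (4.7), the left side has mean at least $\Sigma/16$ when $\omega$ is uniform. With (4.6) this proves the result for $k=1$. The case $k=2$ follows because $\hat T=\int_0^1\hat t_\alpha\,d\alpha$ has $L_1\le L_2$. ∎

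### 4.3 Proof of part (ii) of Theorem 1

Let $\mathcal Y'$ be the middle third of $\mathcal Y$, of length $b$, and use the densities $f_\omega$ constructed for $\mathcal Y'$. Put $\kappa=b/\tau$. We have $e^{-C|x|}\le f_U(w-x)/f_U(w)\le e^{C|x|}$. So, for all $\omega$, $w$ and $y\in\mathcal Y$, the density of $(W,Y)$ lies between $cf_U(w)$ and $Cf_U(w)$, and $E_\omega(e^{\kappa|T|}\mid w,y)\le C$.

Fix $w$, $\tau$ and two hypotheses $\omega,\omega'$. Let $\delta(y)$ be the supremum distance between their conditional distribution functions at $(w,y)$. For $y\in\mathcal Y'$ call these functions $F_1,F_2$, and call those at $(w,y+b)$ $F_1^+,F_2^+$.

Normality of $\epsilon$ gives $dF_k^+=e^{\kappa t}dF_k/M_k$, with $c\le M_k\le C$. With $\psi(t)=(1+e^{\kappa t})^{-1}$ and $t_+=\max(t,0)$,
$$M_k=\frac{\int(1-\psi)\,dF_k}{\int\psi\,dF_k^+},\qquad\int t_+\,dF_k=M_k\int t_+e^{-\kappa t}\,dF_k^+ .$$
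The functions $\psi$ and $t_+e^{-\kappa t}$ have bounded variation, and the denominator is bounded below by the exponential moment bound. Hence $|\int t_+\,d(F_1-F_2)|\le C\{\delta(y)+\delta(y+b)\}$. Treating the negative part in the same way, we obtain
$$\Big|\int t\,d(F_1-F_2)\Big|\le C\{\delta(y-b)+\delta(y)+\delta(y+b)\}.\tag{4.8}$$

For given limits, let $L_3(\omega)$ be the loss under $f_\omega$. If $F_1(t)+L_3(\omega)<\alpha<1$, then $\hat t_\alpha>t$, so $F_2(t)\le\alpha+L_3(\omega')$. By this argument and symmetry, $\delta\le L_3(\omega)+L_3(\omega')$ at every $(w,y)$.

Let $\hat\omega$ minimise over $\omega'$ the average over $\tau$ of $\int\!\int_{\mathcal Y}L_3(\omega')^2f_U(w)\,dy\,dw$. By (4.8), the predictor $E_{\hat\omega}(T\mid W,Y)$ satisfies
$$E_\omega\{L_1^2I(Y\in\mathcal Y')\}\le CE_\omega\{L_3^2I(Y\in\mathcal Y)\}.$$
Section 4.2 bounds the maximum over $\omega$ of the left side below by $cn^{-1}\log n$. ∎

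## References

[1] Block, A., Jia, Z., Polyanskiy, Y. and Rakhlin, A. (2022). Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.

[2] Carroll, R.J., Delaigle, A. and Hall, P. (2009). Nonparametric prediction in measurement error models. *J. Amer. Statist. Assoc.*, **104**, 993–1003.

[3] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[4] Datta, G., Delaigle, A., Hall, P. and Wang, L. (2018). Semi-parametric prediction intervals in small areas when auxiliary data are measured with error. *Statistica Sinica*, **28**. doi:10.5705/ss.202016.0416.

[5] Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.*, **74**, 269–277.

[6] Jiang, F. and Ma, Y. (2024). Prediction in measurement error models. *Electron. J. Statist.*, **18**, 2824–2849.

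[7] Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

[8] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[9] Singh, R.S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.*, **7**, 890–902.

[10] Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

[11] Ybarra, L.M.R. and Lohr, S.L. (2008). Small area estimation when auxiliary information is measured with error. *Biometrika*, **95**, 919–931.

## A Proof of Proposition 1

The ratio in (3.1) is continuous and positive in $r$, and is at least $P(|N|>1\mid R=r)$. It suffices to bound this probability below for large $|r|$.

In the first three cases, $P(|U-r|\le1)\le CP(1<|U-r|\le3)$ for large $|r|$. The conditional odds of $\{|N|\le1\}$ are then at most $Ce^{9/(2\nu)}$.

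In the last case, $P(|U-r|\le1)\le Ce^{-(|r|-1)^2/(2K^2)}$, while $E\varphi(r-U;\nu)\ge ce^{-(|r|+C)^2/(2\nu)}$. Since $K^2<\nu$, we get $P(|N|\le1\mid R=r)\to0$. ∎

## B A reduction for the upper bounds

Let $d(F_1,F_2)=\sup|\int\psi\,d(F_1-F_2)|$, where the supremum is over measurable $\psi$ with $|\psi(t)-\psi(t')|\le1+|t-t'|$. This class contains indicators and 1-Lipschitz functions, so all three losses of our procedure are at most $d(F_{\hat\theta,\hat f},F_{\theta,f})$.

Let $p(w)$ be the true density of $(W,Y)$ at $(w,y)$. For each of the two error distributions we shall prove that
$$\int d(F_{\theta',f_1},F_{\theta',f_2})^2\,p(w)\,dw\le C\|\phi_\Delta\|_\Lambda^2,\qquad\Delta=f_1-f_2.\tag{B.1}$$
Here and below, constants are uniform over $\theta,\theta'\in\Theta$, $f,f_1,f_2\in\mathcal F$, $y\in\mathcal Y$ and $\tau\in[\tau_-,\tau_+]$.

**Lemma 2.** *Suppose that $f_U$ is symmetric, $ce^{-Cu^2}\le f_U(u)\le C$, $EU^8<\infty$, and (B.1) holds. Then $E\|\hat\theta-\theta\|^4\le Cn^{-2}$, and each risk of the procedure is at most $C(n^{-1}+E\|\tilde\phi-\phi_f\|_\Lambda^2)$.*

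*Proof.* Since $f\le B$, $\operatorname{var}X$ is bounded below. So the moment estimator is a Lipschitz function of the sample means of $W,Y,W^2,WY,Y^2-\tau$ on a ball of fixed radius about their expectations. Outside that ball, $\|\hat\theta-\theta\|\le2\eta$. The five variables have bounded fourth moments, and the first claim follows.

The conditional density of $(T,X)$ is proportional to
$$\varphi(y-t;\tau)\,\varphi(t-\beta_0-\beta_1x;\sigma_V^2)\,f_U(w-x)f(x).$$
Its normalising constant is at least $ce^{-Cw^2}$, so it is bounded by $C\exp\{Cw^2-c(t^2+x^2)\}$. Its moments of order $r\le3$ are therefore at most $C(1+|w|)^r$.

The logarithmic gradient in $\theta$ of the display is bounded by $C(1+t^2+x^2)$, and the gradient of $\int\psi\,dF_{\theta,f}$ is its conditional covariance with $\psi(T)$. Hence
$$d(F_{\theta',f},F_{\theta,f})\le C(1+|w|)^3\|\theta'-\theta\|.\tag{B.2}$$
By construction, $\|\phi_{\hat f}-\phi_f\|_\Lambda\le2\|\tilde\phi-\phi_f\|_\Lambda+1/n$. Now combine (B.1) at $\theta'=\hat\theta$ with (B.2) and $EW^6\le C$. ∎

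Both error densities satisfy the first three conditions of the lemma. To prove (B.1), replace $T$ by $(T-\beta_0')/\beta_1'$, which changes $d$ by at most a constant factor. Put
$$z=(y-\beta_0')/\beta_1',\qquad a=\sigma_V'^2/\beta_1'^2,\qquad b=\tau/\beta_1'^2,\qquad v'=a+b .$$
The conditional density is then $g_f/P_f$, where
$$g_f(t)=\varphi(z-t;b)\int\varphi(t-x;a)f_U(w-x)f(x)\,dx,\qquad P_f=\int g_f .$$
Any bound on $P_f$ that is uniform over $\Theta\times\mathcal F$ also holds for $p(w)$, up to a constant. Writing $g_k,P_k$ when $f=f_k$, we have
$$\Big|\int\psi\Big(\frac{g_1}{P_1}-\frac{g_2}{P_2}\Big)\Big|\le\frac{|\int\psi(g_1-g_2)|}{P_1}+\frac{|\int\psi g_2|\,|P_1-P_2|}{P_1P_2}.\tag{B.3}$$
We may add any constant to $\psi$ before applying (B.3).

## C Proof of Theorem 2

Take $\Lambda(\xi)=e^{-\pi|\xi|}$. For $r\in\{0,\pm\frac34\}$, the function $\kappa_r(u)=e^{ru}\operatorname{sech}u$ has Fourier transform $\pi\operatorname{sech}\{\pi(\xi-ir)/2\}$, whose squared modulus is at most $C\Lambda(\xi)$. With $a'=(a^{-1}+K^{-2})^{-1}$, put
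$$H(w)=\sum_r\sup_{x_0}\Big|\int e^{-(x-x_0)^2/(2a')}\kappa_r(w-x)\Delta(x)\,dx\Big| .$$
The Gaussian factor equals $Ee^{iS(x-x_0)}$ with $S\sim\mathrm N(0,1/a')$. So each supremum is at most $E|\int e^{iSx}\kappa_r(w-x)\Delta(x)\,dx|$, and Parseval's identity gives
$$\int H^2\le CE\int\Lambda(\xi)|\phi_\Delta(\xi+S)|^2d\xi\le CE(e^{\pi|S|})\|\phi_\Delta\|_\Lambda^2 .$$

If $K<\infty$, multiplying the two Gaussian factors in $x$ gives
$$|g_1-g_2|\le C\varphi(z-t;b)\varphi(w-t;a+K^2)H(w).$$
If $K=\infty$, the identity
$$e^{r(w-t)}\varphi(t-x;a)\operatorname{sech}(w-x)=e^{r^2a/2}\varphi(x-t-ra;a)\kappa_r(w-x)$$
gives the same bound with $e^{-3|w-t|/4}$ in place of $\varphi(w-t;a+K^2)$.

Apply (B.3) with $\psi(0)=0$ and the moment bound in the proof of Lemma 2. We obtain $d\le C(1+|w|)\Omega H/P_1$, where $\Omega=\varphi(w-z;v'+K^2)$ if $K<\infty$, and $\Omega=e^{-3|w|/4}$ otherwise. Thus (B.1) follows once $(1+|w|)^2\Omega^2p/P_1^2$ is bounded.

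For $K=\infty$ this holds because $ce^{-|w|}\le P_f\le Ce^{-|w|}$. For $K<\infty$, $P_f$ is a constant multiple of $\Omega\,E\{f(X')\operatorname{sech}(w-X')\}$, where $X'$ is normal with bounded variance and $|EX'|\le|w|+|z|$. Put $\lambda=[2\{v(\theta^0,\tau)+K^2\}]^{-1}$. If $s$ is large and $\eta$ small, each of $\Omega$, $P_1$ and $p$ lies between $ce^{-7\lambda w^2/6}$ and $Ce^{-5\lambda w^2/6}$. Then $\Omega^2p/P_1^2\le Ce^{-\lambda w^2/6}$, as required.

Finally, $\phi_{f_U}$ is a positive multiple of $\operatorname{sech}(\pi\xi/2)$, convolved with a normal density if $K<\infty$. So $\phi_{f_U}^2\ge c\Lambda$. Let $\tilde\phi$ be the projection of $n^{-1}\sum_je^{i\xi W_j}/\phi_{f_U}(\xi)$ onto the unit disc. Then
$$E\|\tilde\phi-\phi_f\|_\Lambda^2\le C\int\min(e^{-\pi|\xi|},n^{-1})\,d\xi=O(n^{-1}\log n),$$
and Lemma 2 completes the proof. ∎

## D Proof of Theorem 3

Choose $v_++\sigma^2<k_2<k_1<k_0<K^2$, and $\varrho\ge2$ with $k_0(1-1/\varrho)^2\ge k_1$. For $m\ne l$ we have $|u_m-u_l|\ge(1-1/\varrho)\max(|u_m|,|u_l|)\ge u_*$. Hence, for all $m$ and $l$,
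$$p_m\le p_l\exp\{(u_m-u_l)^2/(2k_1)\}.\tag{D.1}$$
Component $m$ contributes $p_m(1-\delta_m^2/K^2)^{-1/2}\exp[u_m^2/\{2(K^2-\delta_m^2)\}]$ to $E\exp\{U^2/(2K^2)\}$. These terms are summable, so $f_U\in\mathcal U_K$. The total variation distance from $\mathrm N(0,\sigma^2)$ is at most $1-p_0$, which tends to zero as $u_*\to\infty$.

With $a_0=\min_\Theta\sigma_V^2/\beta_1^2$ and $\bar\delta_m^2=a_0\delta_m^2/(a_0+\delta_m^2)$, define
$$\Lambda(\xi)=\sum_{m\ge0}p_m(\delta_m^2+\delta_m^4\xi^2)e^{-\bar\delta_m^2\xi^2},\qquad\Gamma(\xi)=\max_{m\ge0}p_me^{-\delta_m^2\xi^2}.$$
Steps 1–3 show that $E\|\tilde\phi-\phi_f\|_\Lambda^2=O(n^{-1})$, and Steps 4 and 5 prove (B.1).

*Step 1: The integral of $\Lambda/\Gamma$ is finite.* Term $m$ of $\Lambda$ makes a finite contribution, because $\Gamma\ge p_le^{-\delta_l^2\xi^2}$ for some $l$ with $\delta_l<\bar\delta_m$. For large $m$, split the integral at $|\xi|=\Xi_m=u_{m+1}/(k_0^{1/2}\delta_m)$.

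On $|\xi|\le\Xi_m$, use $\Gamma\ge p_me^{-\delta_m^2\xi^2}$ and $(\delta_m^2-\bar\delta_m^2)\xi^2\le\delta_m^4\Xi_m^2/a_0\le C$. The contribution is at most $C\delta_mu_{m+1}^3\le C\varrho^{-m}$.

On $|\xi|>\Xi_m$, use $\Gamma\ge p_{m+1}e^{-\delta_{m+1}^2\xi^2}$, together with $p_m/p_{m+1}\le e^{\delta_m^2\xi^2/2}$ and $\bar\delta_m^2-\delta_{m+1}^2\ge\frac34\delta_m^2$. The contribution is at most $\int(\delta_m^2+\delta_m^4\xi^2)e^{-\delta_m^2\xi^2/4}d\xi\le C\delta_m$. Both bounds are summable. Since $\Gamma\le1$, $\Lambda$ is also integrable.

*Step 2: Isolating a component.* Fix $b_0>0$, and take $\eta$ small, so that $\omega=v(\theta,\tau_+)+b_0\le k_2-\sigma^2$ on $\Theta$. Let $\chi(r)=e^{-r^2/(2b_0)}$, let $\zeta$ be an independent standard normal variable, and put
$$M_l(\xi;\theta)=E\big[e^{i\xi U}\chi\{U-v(\theta,\tau_+)^{1/2}\zeta-u_l\}\big].$$
With $\tilde\delta_m^2=\omega\delta_m^2/(\omega+\delta_m^2)$, the contribution of component $m$ has modulus
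$$p_m\Big(\frac{b_0}{\omega+\delta_m^2}\Big)^{1/2}\exp\Big\{-\frac{(u_m-u_l)^2}{2(\omega+\delta_m^2)}-\frac{\tilde\delta_m^2\xi^2}{2}\Big\}.$$

Let $l=l(\xi)\ge0$ be the smallest index attaining $\Gamma(\xi)$. We claim that the ratio of modulus $m$ to modulus $l$ is at most
$$(k_2/b_0)^{1/2}\exp\{-(k_2^{-1}-k_1^{-1})(u_m-u_l)^2/2\}.$$
For $|m|\le l$ this follows from (D.1) and $\tilde\delta_m\ge\tilde\delta_l$. For $|m|>l$ it follows from $p_m\le p_l$ and
$$e^{(\tilde\delta_l^2-\tilde\delta_m^2)\xi^2}\le e^{(\delta_l^2-\delta_m^2)\xi^2}\le p_l/p_m .$$
By (D.1), the same bound holds for the terms of $M_l(0;\theta)$. Take $u_*$ so large that these bounds sum to at most $\frac12$ over $m\ne l$, for every $l$. Then, uniformly on $\Theta$,
$$|M_l(\xi;\theta)|^2\ge cp_l\Gamma(\xi),\qquad M_l(0;\theta)\le Cp_l.\tag{D.2}$$

*Step 3: The pilot estimator.* In the second half of the sample, add independent normal noise to $Y_j$ to make every sampling variance equal to $\tau_+$. Put $R_j(\theta')=W_j-(Y_j-\beta_0')/\beta_1'$. Let $S(\theta')$ be the average over this half of $e^{i\xi W_j}\chi\{R_j(\theta')-u_l\}$. Define $\tilde\phi(\xi)$ as the projection of $S(\hat\theta)/M_l(\xi;\hat\theta)$ onto the unit disc.

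At the true $\theta$, the pair $(U_j,R_j)$ is independent of $X_j$. So $ES(\theta)=\phi_f(\xi)M_l(\xi;\theta)$, and $\operatorname{var}S(\theta)\le Cp_l/n$ by (D.2).

To replace $\theta$ by $\hat\theta$, note that
$$|\chi(r+e)-\chi(r)|\le C\{|e|\chi(r)^{1/2}+e^2\},\qquad|R_j(\hat\theta)-R_j(\theta)|\le C\|\hat\theta-\theta\|(1+|Y_j|).$$
By the Cauchy–Schwarz inequality and (D.2), the average of $(1+|Y_j|)\chi\{R_j(\theta)-u_l\}^{1/2}$ has second moment at most $C(p_l+n^{-1})$. Since $\hat\theta$ is independent of this half, and $E\|\hat\theta-\theta\|^4\le Cn^{-2}$ by the first paragraph of the proof of Lemma 2,
$$E|S(\hat\theta)-S(\theta)|^2\le C(p_l/n+n^{-2}).$$
The same inequality for $\chi$, now with $|e|\le C\|\hat\theta-\theta\||\zeta|$, gives this bound for $E|M_l(\xi;\hat\theta)-M_l(\xi;\theta)|^2$ as well. Applying (D.2) at $\hat\theta$, we get
$$E|\tilde\phi(\xi)-\phi_f(\xi)|^2\le C\,\frac{p_l/n+n^{-2}}{p_l\Gamma(\xi)} .$$
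If $np_l\ge1$ this is at most $C/(n\Gamma)$. Otherwise $n\Gamma<1$, and the same bound holds because the left side is at most 4. Step 1 now gives $E\|\tilde\phi-\phi_f\|_\Lambda^2\le C/n$.

*Step 4: Sensitivity of the conditional distribution.* We use the notation of Appendix B. Put $x_m=w-u_m$, and from now on let $l$ minimise $|x_m|$. For $m\ne l$ we have $|x_m|\ge|u_m-u_l|/2\ge\frac14\varrho^{\max(|m|,|l|)}$, so
$$\delta_m^{-1}+\delta_l^{-1}\le C|x_m|^4\qquad(m\ne l).\tag{D.3}$$

Let $f^{[m]}$ be the convolution of $f$ with the centred normal density of variance $a\delta_m^2/(a+\delta_m^2)\ge\bar\delta_m^2$. Multiplying normal densities gives
$$\int\psi g_f=\sum_mQ_m\,E\{\psi_m\,f^{[m]}(y_m+e_m\zeta)\},\qquad Q_m=p_m\varphi(z-x_m;v'+\delta_m^2),\tag{D.4}$$
where $\psi_m=\psi(t_m+\sigma_m\zeta)$ and
$$t_m=\frac{bx_m+(a+\delta_m^2)z}{v'+\delta_m^2},\quad\sigma_m^2=\frac{b(a+\delta_m^2)}{v'+\delta_m^2},\quad y_m=\frac{v'x_m+\delta_m^2z}{v'+\delta_m^2},\quad e_m=\frac{\sigma_m\delta_m^2}{a+\delta_m^2}.$$
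Define
$$H_m(w)=E\Big[(1+|\zeta|)\big\{\delta_m|\Delta^{[m]}(y_m+e_m\zeta)|+|\Delta^{[m]}(y_m+e_m\zeta)-\Delta^{[m]}(y_m)|\big\}\Big].$$
We have $e_m\le C\delta_m^2$, and $y_m$ is affine in $w$ with slope bounded below. Minkowski's inequality and Parseval's identity therefore give
$$\sum_mp_m\int H_m^2\,dw\le C\sum_mp_m\big\{\delta_m^2\|\Delta^{[m]}\|_2^2+\delta_m^4\|(\Delta^{[m]})'\|_2^2\big\}\le C\|\phi_\Delta\|_\Lambda^2.\tag{D.5}$$

Centre $\psi$ so that $E\psi_l=0$. Then $|\psi_l|\le C(1+|\zeta|)$ and $|\psi_m|\le C(1+|x_m|)(1+|\zeta|)$. Put $\bar Q_m=Q_m(1+|x_m|)^5$ and $\bar P=\sum\bar Q_m$.

In term $l$ of (D.4) we may subtract the constant $f^{[l]}(y_l)$, and $\|(f_2^{[l]})'\|_\infty\le C/\delta_l$ because $f_2\le B$. In the other terms we use (D.3). This yields
$$\Big|\int\psi(g_1-g_2)\Big|\le C\sum_m\bar Q_mH_m,\qquad\Big|\int\psi g_2\Big|\le C\delta_l\bar P .$$
Similarly, $\delta_l|P_1-P_2|\le\sum Q_m(\delta_l/\delta_m)H_m\le C\sum\bar Q_mH_m$. Since $P_2\le B\bar P$, (B.3) gives
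$$d(F_{\theta',f_1},F_{\theta',f_2})\le\frac{C\bar P}{P_1P_2}\sum_m\bar Q_mH_m.\tag{D.6}$$

*Step 5: The normalising constants.* Put
$$q_m=p_m\exp\big[-x_m^2/\{2v(\theta^0,\tau)+2\delta_m^2\}\big],\qquad q=\max_mq_m.$$
By (D.1) and the inequality $(x_m-x_l)^2/k_1\le x_m^2/k_2+Cx_l^2$, we have $q_m\le q_l\exp(-c_2x_m^2+C_2x_l^2)$, where $c_2,C_2>0$ do not depend on $s$ or $\eta$.

Take the geometric mean of this bound and of $q_m\le q$, with weights $2\varepsilon/c_2$ and $1-2\varepsilon/c_2$. With $C_3=2C_2/c_2$, we get
$$q_m\le q\exp(-2\varepsilon x_m^2+C_3\varepsilon x_l^2)\qquad(0<\varepsilon\le c_2/2).\tag{D.7}$$
Fix such an $\varepsilon$ with $(1+4C_3)\varepsilon\le1/(8k_2)$. For small $\eta$ and large $s$, the lower envelope in $\mathcal F$ and the bound $|y_m|\le|x_m|+|z|$ give
$$\bar Q_m\le Cq_me^{\varepsilon x_m^2},\qquad Q_mEf^{[m]}(y_m+e_m\zeta)\ge cq_me^{-\varepsilon x_m^2}.$$
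The $x_m$ are at least 1 apart, so $\sum_me^{-\varepsilon x_m^2}\le C$. By (D.7), an index attaining $q$ has $x_m^2\le C_3x_l^2$. Hence
$$\bar P+p(w)\le Cqe^{C_3\varepsilon x_l^2},\qquad\min(P_1,P_2)\ge cqe^{-C_3\varepsilon x_l^2}.$$
Substitute these in (D.6), and use $|x_l|\le|x_m|$ and $q_m/q^{1/2}\le q_m^{1/2}\le p_m^{1/2}e^{-x_m^2/(4k_2)}$:
$$d^2p(w)\le Cq^{-1}e^{7C_3\varepsilon x_l^2}\Big(\sum_mq_me^{\varepsilon x_m^2}H_m\Big)^2\le C\Big(\sum_mp_m^{1/2}e^{-x_m^2/(8k_2)}H_m\Big)^2\le C\sum_mp_mH_m^2 .$$
Together with (D.5) this proves (B.1). Part (i) follows from Step 3 and Lemma 2.

*Step 6: Proof of part (ii).* For $w\in\mathcal W$, $P_1$ and $P_2$ are bounded below. Taking $\psi(0)=0$ in (B.3) and (D.4) gives $d\le C\sum_mp_m\|\Delta^{[m]}\|_\infty$. By (D.5),
$$\|\Delta^{[m]}\|_\infty^2\le\|\Delta^{[m]}\|_2\|(\Delta^{[m]})'\|_2\le Cp_m^{-1}\delta_m^{-3}\|\phi_\Delta\|_\Lambda^2 .$$
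As $\sum p_m^{1/2}\delta_m^{-3/2}<\infty$, we have $d\le C\|\phi_\Delta\|_\Lambda$ on $\mathcal W\times\mathcal Y$. Step 3 and (B.2) complete the proof. ∎

## E Proof of Theorem 4

If $K^2<v$, then $K^2<\nu_-$ for large $s$. Proposition 1 and Theorem 1 give the lower bound for every member of $\mathcal U_K$. The density in Theorem 2 belongs to $\mathcal U_K$ and attains it.

If $K^2>v$, apply Theorem 3 with $\sigma^2<K^2-v$. For the lower bound, compare $f_0$ with $f_0(x)(1+\varepsilon n^{-1/2}\tanh x)$, which lies in $\mathcal N$ for large $n$. For small $\varepsilon$, the two laws of the sample are within total variation distance $\frac12$. As in Step 5 of Section 4.2, the two conditional means of $T$ differ by at least $cn^{-1/2}\operatorname{cov}_0(\tanh X,X\mid W,Y)$. This covariance does not depend on $n$, and is positive because $U$ is nondegenerate. The two-point testing bound gives $\mathcal R_{n,1}\ge c/n$, and hence $\mathcal R_{n,2}\ge c/n$. ∎
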